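# Discretized State Estimation of Uniform Cosserat Rods from Tip Velocities: Degree-Independent Convergence with Polynomial Strains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boundary observer estimates the state of a continuum robot by simulating a Cosserat rod with a virtual damper at its tip. Its convergence theory concerns a partial differential equation (PDE), but the algorithm that is run is a discretization. We ask which discretizations retain the convergence as they are refined. We study strain-parameterized, continuous-time discretizations of a uniform, linearly elastic rod with a clamped base and polynomial reference strain. With $n$ equal segments of constant strain, any decay rate with a fixed overshoot is $O(n^{-2})$, even for a straight robot at rest. Polynomial strains of high degree behave differently. Along a sufficiently smooth bounded motion of any amplitude, the nonlinear discretized observer converges locally, with constants independent of the degree, if and only if the linearized PDE observer is exponentially stable. If the motion and inputs are small, it converges from every initial estimate. In both cases the error decays exponentially to a level proportional to the approximation error and measurement noise, which are assumed small. The key idea is that dilation of the arc parameter preserves polynomial strains.

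## I. Introduction

Feedback control of a continuum robot requires its strains and velocities, while sensors provide only a few signals. Zheng, Han, and Lin [1] proposed a boundary observer that estimates these fields from the tip velocity. They proved local input-to-state stability of the error, treating the true state and the inputs as disturbances. They also stated that the guarantees carry over to every numerical implementation, which they called "one design for any discretization". Later work treats other sensors and the choice of gains [2], [3].

Common implementations restrict the strain to a finite-dimensional space and integrate the kinematics exactly. The strain may be piecewise constant [4] or expanded in global functions such as polynomials [5], [6]. Since the discretized observer must run indefinitely, accuracy of the simulator on bounded time intervals does not establish its convergence.

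The linear theory gives reason for caution. For the scalar wave equation with boundary damping, standard finite elements lose the uniform decay rate, whereas mixed and polynomial Galerkin schemes retain it [7]; see also [8]. These are the prototypes of both our negative and our positive results. For the nonlinear rod PDE, boundary stabilization is known for small $H^1$ data [9], and global well-posedness at finite energy was recently proved for the unforced rod [10]. We know of no convergence result for a discretized nonlinear rod observer that is uniform in both time and resolution. This leads to the following question.

*Which strain bases inherit the convergence of the PDE observer?*

For a uniform, linearly elastic rod with a clamped base and polynomial reference strain, we prove three results in the energy norm.

1. Piecewise constant strains lose the decay rate under refinement, already for a straight robot at rest.
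2. Polynomial strains of high degree converge locally and uniformly in the degree along exactly those smooth bounded motions for which the linearized PDE observer is exponentially stable.
3. For small smooth motions and small inputs, the polynomial observer of high degree converges from arbitrary initial estimates.

Here convergence is up to the approximation error and the noise, both assumed small.

The difficulty is that the admissible velocities depend nonlinearly on the estimated strain, and the energy does not control the cubic terms in the usual estimates. We use the multiplier $s\partial_s$ of the linear theory, which for rods expresses the balance of material momentum [11]. In a polynomial model it is an exactly admissible variation, and the uncontrolled cubic terms cancel. The remaining terms are handled by a compactness–uniqueness argument in the tradition of [12].

Section II formulates the problem, and Section III states the results. Section IV discusses implementation, and Section V concludes. The proofs are in the Appendix.

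## II. Modeling and Problem Formulation

### A. Notations and Preliminaries

We use the Lie group notation of [1] and write $[a,b]=\mathrm{ad}_ab$ for $a,b\in\mathbb R^6$. For any $3\times3$ matrix $R$, let $\mathrm T_R=\mathrm{diag}(R,R)$. A prime denotes $\partial_s$, where $s\in[0,\ell]$. The $L^2(0,\ell)$ product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For time-dependent fields, let

$$|||f|||=\sup_t\big(\|f\|_{H^1}+\|f_t\|\big).$$

Sets bounded in this norm are bounded in $L^\infty$ and precompact in $C^0([0,\ell]\times[0,T])$.

The inertia $J$, stiffness $K$, and gain $\Gamma$ are constant, symmetric, positive definite $6\times6$ matrices. The reference strain $\xi_o$ is a polynomial in $s$, which covers straight, circular, and helical rods. All constants may depend on $\ell,J,K,\Gamma,\xi_o$. Strain–velocity pairs carry the energy norm

$$\|(x,z)\|^2=\langle x,Kx\rangle+\langle z,Jz\rangle .$$

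### B. Cosserat Rod Model and Boundary Observer

The pose $g=(R,p)$ satisfies $g'=g\xi^\wedge$, $g_t=g\eta^\wedge$, and $g(0,t)=I$. The dynamics are

$$
\begin{aligned}
&\xi_t=\eta'+[\xi,\eta],\qquad J\eta_t-\mathrm{ad}_\eta^TJ\eta=\Phi'-\mathrm{ad}_\xi^T\Phi+\Psi,\\
&\Phi=K(\xi-\xi_o)+\phi_{\rm loc},\qquad \Psi=\psi_{\rm loc}+\mathrm T_R^T\psi_{\rm glb},\\
&\eta(0,t)=0,\qquad \Phi(\ell,t)=\Psi_+(t).
\end{aligned}\tag{1}
$$

As in [1], the inputs $\phi_{\rm loc},\psi_{\rm loc},\psi_{\rm glb},\Psi_+$ are known. They include tendon actuation and gravity.

A *motion* is a solution of (1) for $t\ge0$ such that $\xi\in C^2_tL^2$ and the five fields $\xi-\xi_o,\eta,\phi_{\rm loc},\psi_{\rm loc},\psi_{\rm glb}$ belong to $C^0_tH^1\cap C^1_tL^2$. Its *size* is the sum of their $|||\cdot|||$ norms and is assumed finite.

The observer of [1] is a copy of (1), with states $\hat g,\hat\xi,\hat\eta$ and wrenches $\hat\Phi,\hat\Psi$, whose tip wrench is

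$$F=\Psi_+-\Gamma\big(\hat\eta(\ell,t)-\eta(\ell,t)-\nu(t)\big).$$

We have added a bounded continuous measurement noise $\nu$. The estimation error is $\tilde y=(\hat\xi-\xi,\hat\eta-\eta)$. For $\nu=0$, its linearized equation is

$$
\begin{aligned}
&x_t=z'+[\xi,z]+[x,\eta],\\
&Jz_t=Kx'-\mathrm{ad}_\xi^TKx-\mathrm{ad}_x^T\Phi+\mathrm{ad}_\eta^TJz+\mathrm{ad}_z^TJ\eta+\mathrm T_{R_x}^T\psi_{\rm glb},\\
&z(0,t)=0,\qquad Kx(\ell,t)=-\Gamma z(\ell,t).
\end{aligned}\tag{2}
$$

Here $R_x=(\int_0^sRx_u)^\wedge R$, and $x_u$ is the angular part of $x$. The principal part of (2) generates a contraction semigroup on $L^2$, and the other terms form a bounded operator. Thus (2) has unique mild solutions. We call it *$(b_0,\lambda_0)$-stable* if, for all $t\ge t_0\ge0$ and all data at time $t_0$,

$$\|(x,z)(t)\|\le b_0e^{-\lambda_0(t-t_0)}\|(x,z)(t_0)\|.$$

### C. Formulation of the Discretization Problem

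Let $A=\mathrm{Ad}_{\hat g}$, and define

$$D=\partial_s+\mathrm{ad}_{\hat\xi}=A^{-1}\partial_sA,\qquad D_t=\partial_t+\mathrm{ad}_{\hat\eta}=A^{-1}\partial_tA,\qquad D^{-1}h=A^{-1}\!\int_0^s\!Ah,$$

where the products are compositions of operators. Both $D$ and $D_t$ are derivations of the bracket, and $D_t$ commutes with $D^{-1}$.

Let $V\subset L^2(0,\ell;\mathbb R^6)$ be a finite-dimensional space containing $\xi_o$. The strain-parameterized observer [4]–[6] has $\hat\xi(t)\in V$, $\hat g(0,t)=I$, and $\hat\eta=D^{-1}\hat\xi_t$. It imposes d'Alembert's principle:

$$\frac d{dt}\langle\zeta,J\hat\eta\rangle=\langle D_t\zeta,J\hat\eta\rangle-\langle\delta,\hat\Phi\rangle+\langle\zeta,\hat\Psi\rangle+\zeta(\ell)\cdot F,\qquad \zeta=D^{-1}\delta,\tag{3}$$

for every $C^1$ curve $\delta(t)\in V$. This is a second-order ODE with a positive definite mass matrix. An *initial estimate* is any choice of $\hat\xi,\hat\xi_t\in V$.

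Put $e=\hat\xi-\xi_o$ and $E=\frac12\|(e,\hat\eta)\|^2$. The choice $\delta=\hat\xi_t$ gives

$$\frac d{dt}\big(E+\langle e,\phi_{\rm loc}\rangle\big)\le-\hat\eta(\ell)\cdot\Gamma\hat\eta(\ell)+Ck\big(\sqrt E+|\hat\eta(\ell)|\big)\tag{4}$$

whenever the size and $\sup|\nu|$ are at most $k$. Hence solutions of (3) exist for all positive times.

**Problem 1.** For a given family of spaces $V$, decide whether (3) converges exponentially with constants independent of $\dim V$.

## III. Stability of the Discretized Observer

We begin with the obstruction.

**Theorem 1.** *Let $J,K$ be diagonal and $\xi_o=(0,0,0,1,0,0)^T$. Let the robot be at rest, without inputs or noise, and let $V$ consist of the functions that are constant on each of $n\ge2$ equal segments. If $\|\tilde y(t)\|\le be^{-\lambda t}\|\tilde y(0)\|$ for all $t\ge0$ and all sufficiently small initial errors, then*

$$\lambda\le\frac{18\pi^2K_{11}(\Gamma^{-1})_{11}\log(2b)}{\ell\,n^2}.$$

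From now on, $V=V_N$ is the space of $\mathbb R^6$-valued polynomials of degree at most $N$, where $N\ge\deg\xi_o$. Let $\Pi_N$ be the $L^2$ projection onto $V_N$, and set

$$\rho=\xi-\Pi_N\xi,\qquad \alpha_N=|||\rho|||+\sup_t\|\rho_{tt}\|,\qquad \varepsilon=\alpha_N+\sup_t|\nu| .$$

If $\xi,\xi_t,\xi_{tt}$ are bounded in $H^m$ with $m\ge2$, then $\alpha_N=O(N^{3/2-m})$ [13].

The special property of $V_N$ is that $\delta=(s\hat\xi)'$ is admissible in (3). Moreover,

$$D(s\hat\xi)=(s\hat\xi)',\qquad D_t(s\hat\xi)=s\hat\eta',\tag{5}$$

so all brackets disappear, however large $\hat\xi$ is.

Let $c$ be the slowest wave speed, so that $c^2$ is the smallest eigenvalue of $J^{-1}K$. Fix $\kappa>0$ and define $\lambda_*$ by

$$\kappa\ell<c,\qquad \kappa\ell\,(J+\Gamma K^{-1}\Gamma)<2\Gamma,\qquad \lambda_*=\frac{\kappa}{2(1+\kappa\ell/c)}.\tag{6}$$

**Theorem 2.** *Let $B,b_0,\lambda_0>0$ and $0<\lambda<\min(\lambda_0,\lambda_*)$. There exist $N_0,r,b>0$ with the following property. Consider any motion of size at most $B$ along which (2) is $(b_0,\lambda_0)$-stable. If $N\ge N_0$, $\varepsilon\le r$, $t_0\ge0$, and $\|\tilde y(t_0)\|\le r$, then the solution of (3) satisfies*

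$$\|\tilde y(t)\|\le be^{-\lambda(t-t_0)}\|\tilde y(t_0)\|+b\,\varepsilon,\qquad t\ge t_0.\tag{7}$$

*Conversely, suppose that a motion with $\alpha_N\to0$ has this convergence property for $\nu=0$ and some $N_0,r,b,\lambda>0$. Then (2) is $(b,\lambda)$-stable along it.*

The size $B$ is arbitrary. For small motions, neither the stability hypothesis nor the restriction on the initial error is needed.

**Theorem 3.** *There exist $k,N_0,b,\lambda>0$ such that (7) holds for every motion of size at most $k$, every $N\ge N_0$ with $\varepsilon\le k$, and every initial estimate.*

The proofs of all three theorems are in the Appendix.

**Remark 1.** The residual in [1, Theorem 1] is proportional to the true state and the inputs. The residual in (7) vanishes with the approximation error and the noise, and Theorem 3 has an unbounded domain of attraction. In exchange, we use the energy norm instead of $H^1$, assume a smoother motion, and restrict the rod as in Section II. Integration of the kinematics gives $\sup_s|\hat g-g|\le C(B)\|\tilde y\|$, so (7) also controls the pose.

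## IV. Implementation

*Choice of basis.* The positive results use one polynomial space on the whole rod. They require no filtering or numerical viscosity. For the steel backbone and gain simulated in [1], $K_{11}\approx0.125$, $(\Gamma^{-1})_{11}=100$, and $\ell=0.5$ in SI units. With piecewise constant strains and no loads, Theorem 1 would give $\lambda\le4.5\times10^3\log(2b)/n^2$ per second.

*Observer gain.* For diagonal matrices, the inequalities in (6) reduce to

$$\kappa\ell<\min_i\frac{2\Gamma_{ii}}{J_{ii}+\Gamma_{ii}^2/K_{ii}}.$$

The right-hand side attains its maximum $c$ at $\Gamma=(JK)^{1/2}$, the reference gain of [2]. There $\lambda_*$ can be taken arbitrarily close to $c/(4\ell)$.

*Scope.* We assume continuous time and exact integration in $s$. The constants $N_0,r,b,k$ come from compactness and are not explicit. We do not claim that (2) is stable along every large motion.

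## V. Conclusion

For uniform, linearly elastic rods, the convergence of the tip-velocity observer depends on the strain basis. Piecewise constant strains lose the rate under refinement. Polynomial strains of high degree inherit the linearized stability of the PDE observer along smooth bounded motions, and they converge globally when the motion and inputs are small. Nonuniform rods, time discretization, and explicit values of $N_0$ remain open.

## Appendix

### A. Proof of Theorem 1

The assumed estimate passes to the linearization of the smooth ODE (3) at rest. With $D_o=\partial_s+\mathrm{ad}_{\xi_o}$, this linearization is

$$\langle\zeta,Jz_t\rangle+\langle\delta,Kx\rangle=-\zeta(\ell)\cdot\Gamma z(\ell),\qquad z=D_o^{-1}x_t,\quad \zeta=D_o^{-1}\delta,\quad x,\delta\in V.\tag{8}$$

Let $\mathbf e_1$ be the torsion direction. Then $[\xi_o,\mathbf e_1]=0$ and $\delta_1=\zeta_1'$, so $\zeta_1$ is continuous, piecewise linear, and zero at $s=0$.

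Put $h=\ell/n$ and $\gamma=\cos(\pi/n)$. Let $W$ be piecewise linear with nodal values $W_j=(-1)^j\sin(j\pi/n)$, and define

$$\omega^2=\frac{6K_{11}(1+\gamma)}{J_{11}h^2(2-\gamma)},\qquad y^\circ=\big(\cos(\omega t)W'\mathbf e_1,\ -\omega\sin(\omega t)W\mathbf e_1\big).$$

Insert $y^\circ$ into the left-hand side of (8). Since $W_{j-1}+W_{j+1}=-2\gamma W_j$, the contributions of interior nodes vanish. What remains is $f(t)\zeta_1(\ell)$, where

$$|f|\le\Big(\frac{K_{11}}h+\frac{\omega^2J_{11}h}6\Big)|W_{n-1}|\le\frac{3\pi K_{11}}\ell .$$

The tip velocity of $y^\circ$ is zero. Its energy is therefore constant, and

$$\|y^\circ\|^2=K_{11}\|W'\|^2=K_{11}(1+\gamma)n/h\ge K_{11}n^2/\ell .$$

Let $y=(x,z)$ solve (8) with $y(0)=y^\circ(0)$. The energy identity for the difference gives

$$\frac d{dt}\|y-y^\circ\|^2=-2z(\ell)\cdot\Gamma z(\ell)-2fz_1(\ell)\le\tfrac12(\Gamma^{-1})_{11}f^2 .$$

At $t_n=\ell n^2/(18\pi^2K_{11}(\Gamma^{-1})_{11})$ we obtain $\|y-y^\circ\|\le\frac12\|y^\circ\|$. Hence $be^{-\lambda t_n}\ge\frac12$. ∎

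### B. An Estimate Independent of the Degree

Let $\xi^*=\Pi_N\xi$, and let $g^*=(R^*,p^*)$ and $\eta^*$ be the pose and velocity that it generates. The difference $\sigma=\eta-\eta^*$ satisfies

$$\sigma'+[\xi^*,\sigma]=\rho_t-[\rho,\eta],\qquad\sigma(0,t)=0.$$

Assume that the size is at most $B$ and that $\varepsilon\le1$. This ODE gives $\|\sigma\|_{H^1}\le C\varepsilon$. Its time derivative gives $\|\sigma_t'+[\xi^*,\sigma_t]\|_{L^1}\le C\varepsilon$, so $\|\sigma_t\|\le C\varepsilon$. Thus $|||\xi^*|||+|||\eta^*|||\le C$. We work with

$$y=(x,z)=(\hat\xi-\xi^*,\hat\eta-\eta^*),\qquad x\in V_N,\qquad \|y-\tilde y\|\le C\varepsilon.$$

The kinematics give

$$x_t=Dz+[x,\eta^*],\qquad\text{equivalently}\qquad D_tx=Dz+[z,x].\tag{9}$$

Test (1) with $\zeta=D^{-1}\delta$ and subtract it from (3). Use $\zeta'+[\xi,\zeta]=\delta-[x-\rho,\zeta]$ and $\langle\delta,K\rho\rangle=0$. The result is

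$$\frac d{dt}\langle\zeta,Jz\rangle=\langle D_t\zeta,Jz\rangle-\langle\delta,Kx\rangle+\mathcal R(\zeta),\tag{10}$$

where

$$
\begin{aligned}
\mathcal R(\zeta)&=\langle[z,\zeta],J\eta^*\rangle-\langle[x,\zeta],\Phi\rangle+\langle\zeta,G+f\rangle-\zeta(\ell)\cdot\Gamma(z(\ell)-\nu^*),\\
G&=\mathrm T_{\hat R-R^*}^T\psi_{\rm glb},\qquad \nu^*=\nu+\sigma(\ell),\\
f&=J\sigma_t+\mathrm{ad}_{\eta^*}^TJ\eta^*-\mathrm{ad}_\eta^TJ\eta+\mathrm{ad}_\rho^T\Phi+\mathrm T_{R^*-R}^T\psi_{\rm glb}.
\end{aligned}
$$

In particular, $\|f\|+|\nu^*|\le C\varepsilon$. Define

$$X=\int_0^sx,\qquad |y|_w=\|X\|_\infty+\Big\|\int_0^sz\Big\|_\infty .$$

Weak convergence in $L^2$ implies convergence in $|\cdot|_w$.

**Lemma 1.** *Let $B,M>0$ and $0<\mu<\lambda_*$. There is a constant $C$, independent of $N,t_0,t$, such that the following holds. If the size is at most $B$, $\varepsilon\le1$, and $\|y\|\le M$ on $[t_0,t]$, then*

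$$\|y(t)\|^2\le C\Big(e^{-2\mu(t-t_0)}\|y(t_0)\|^2+\int_{t_0}^te^{-2\mu(t-\tau)}|y(\tau)|_w^2\,d\tau+\varepsilon^2\Big),\tag{11}$$

$$\|y(t)\|^2+\int_{t_0}^t|z(\ell,\tau)|^2d\tau\le Ce^{C(t-t_0)}\big(\|y(t_0)\|^2+\varepsilon^2\big).\tag{12}$$

*Proof.* Put $\mathcal E=\frac12\|y\|^2$. We write $\mathcal O$ and $\mathcal C$ for any quantities satisfying

$$|\mathcal O|\le C(|y|_w+\varepsilon)(\|y\|+|z(\ell)|+\varepsilon),\qquad|\mathcal C|\le C\|X\|_\infty\|y\|.$$

*Step 1: Lower-order terms.* The matrices $A^{\pm1}$ are bounded in $H^1$, so $D^{-1}:L^1\to W^{1,1}$ is uniformly bounded. Integration by parts gives

$$|\langle\beta,x\rangle|+|\langle\beta,z\rangle|\le C\|\beta\|_{W^{1,1}}|y|_w.\tag{13}$$

Integration by parts in

$$\hat R-R^*=\Big(\int_0^s\hat Rx_u^\wedge R^{*T}\Big)R^*\tag{14}$$

gives $\|G\|_\infty\le C\|X\|_\infty$.

For a field $a$ with $|||a|||\le C$, put $\chi_a=D^{-1}[a,x]$. Integrating by parts again, $\|\chi_a\|_\infty\le C\|X\|_\infty$. Hence $\langle\chi_a,Jz\rangle=\mathcal C$ and $\mathcal R(\chi_a)=\mathcal O$. By (9) and $z(0)=0$,

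$$D_t\chi_a=[a,z]+\beta_a,\qquad\beta_a=D^{-1}\big([D_ta,x]-[Da,z]+[a,[z,x]]\big).\tag{15}$$

The fields $D_ta$ and $Da$ are bounded in $L^2$, and $\|y\|\le M$. Thus $\|\beta_a\|_{W^{1,1}}\le C\|y\|$, and $\langle\beta_a,Jz\rangle=\mathcal O$ by (13).

*Step 2: The bracket $[x,z]$.* We claim that if $|||\Theta|||\le C$, then

$$\langle[x,z],\Theta\rangle=\frac d{dt}\mathcal C+\mathcal O.\tag{16}$$

By (9), $X_t=z+\beta$ with $\|\beta\|_{W^{1,1}}\le C\|y\|$. By (13), we may therefore replace $z$ by $X_t$. The identity $2[x,X_t]=[X,X_t]'-[X,x]_t$ gives

$$2\langle[x,X_t],\Theta\rangle=-\frac d{dt}\langle[X,x],\Theta\rangle+\langle[X,x],\Theta_t\rangle-\langle[X,X_t],\Theta'\rangle+([X,X_t]\cdot\Theta)(\ell).$$

The last three terms are $\mathcal O$, which proves (16).

*Step 3: Energy.* Take $\delta=x_t$ in (10). By (9) and (15), $\zeta=z-\chi_{\eta^*}$ and $D_t\zeta=z_t-\beta_{\eta^*}$. Moreover,

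$$\mathcal R(z)=-\langle[x,z],\Phi\rangle-z(\ell)\cdot\Gamma z(\ell)+\mathcal O.$$

Using (16), we obtain

$$\frac d{dt}(\mathcal E+\mathcal C)=-z(\ell)\cdot\Gamma z(\ell)+\mathcal O.\tag{17}$$

*Step 4: Dilation.* Take $\delta=(sx)'\in V_N$. Since $[\hat\xi,x]=[\xi^*,x]$, we have $\zeta=sx-\chi_{s\xi^*}$. By (9) and (15),

$$D_t\zeta=s\big(z'+[\hat\xi,z]+[z,x]-[\xi^*,z]\big)-\beta_{s\xi^*}=sz'-\beta_{s\xi^*}.$$

Furthermore,

$$
\begin{aligned}
\langle sz',Jz\rangle-\langle(sx)',Kx\rangle&=-\mathcal E+\tfrac\ell2(z\cdot Jz-x\cdot Kx)(\ell),\\
\mathcal R(sx)&=-\langle[x,z],sJ\eta^*\rangle-\ell x(\ell)\cdot\Gamma(z(\ell)-\nu^*)+\mathcal O.
\end{aligned}
$$

Apply (16) and complete the square in $x(\ell)$ to obtain

$$\frac d{dt}\big(\langle sx,Jz\rangle+\mathcal C\big)\le-\mathcal E+\tfrac\ell2z(\ell)\cdot(J+\Gamma K^{-1}\Gamma)z(\ell)+\mathcal O.\tag{18}$$

*Step 5: A coercive functional.* Add $\kappa$ times (18) to (17), and let $\mathcal C$ denote the total correction. Since $\|X\|_\infty^2\le2\|X\|\|x\|$, for each $\theta>0$ we have $|\mathcal C|\le\theta\mathcal E+C_\theta\|X\|^2$. Also, $\frac d{dt}\|X\|^2=\mathcal O$ and $|\langle sx,Jz\rangle|\le(\ell/c)\mathcal E$. Therefore

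$$\mathcal V=\mathcal E+\kappa\langle sx,Jz\rangle+\mathcal C+C_\theta\|X\|^2$$

satisfies

$$(1-\kappa\ell/c-\theta)\mathcal E\le\mathcal V\le(1+\kappa\ell/c+\theta)\mathcal E+C|y|_w^2 .$$

By (6), $\dot{\mathcal V}\le-\kappa\mathcal E-2c_1|z(\ell)|^2+\mathcal O$ for some $c_1>0$. For small $\theta$, Young's inequality gives

$$\dot{\mathcal V}\le-2\mu\mathcal V-c_1|z(\ell)|^2+C(|y|_w^2+\varepsilon^2).$$

Integration proves (11). Since $|y|_w^2\le C\mathcal V$, Gronwall's inequality proves (12). ∎

### C. Limits of Discretized Observers

**Lemma 2.** *Consider observers on $[0,T]$ with degrees $N_n\to\infty$, along motions of size at most $B$. Let $a_n\in(0,1]$ be a convergent sequence. Suppose that $\|y_n\|\le M$, $\|y_n(0)\|\le Ma_n$, and $\varepsilon_n/a_n\to0$. Then, along a subsequence:*

1. *The motions, their inputs, and $\hat g_n$ converge uniformly. The starred fields have the same limits as the true ones.*
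2. *There is a weakly continuous $\bar y=(\bar x,\bar z)$ such that $y_n(t_n)/a_n\rightharpoonup\bar y(t)$ whenever $t_n\to t$. In particular, $|y_n/a_n-\bar y|_w\to0$ uniformly.*
3. *If $\delta$ is smooth in $t$ with values in a fixed $V_m$, then the corresponding $\zeta_n$ and $D_t\zeta_n$ converge uniformly to the same expressions formed with $\lim\hat g_n$.*
4. *If $a_n\to0$, then $\bar y$ is a mild solution of (2) with the limiting coefficients.*

*Proof.* The fields in item 1 are bounded in $|||\cdot|||$ on $[0,T]$, and $\varepsilon_n\to0$. This proves item 1 and the convergence of $\zeta_n$.

By (12), $y_n/a_n$ is bounded in $L^\infty_tL^2$, and we may assume $z_n(\ell,\cdot)/a_n\rightharpoonup h$ in $L^2(0,T)$. The fields $X_n/a_n$ are bounded in $|||\cdot|||$, which proves item 2 for the strain.

For a fixed polynomial $\delta$, (10) bounds $\langle\zeta_n,Jz_n\rangle/a_n$ in $H^1(0,T)$. By a diagonal argument, these functions converge uniformly for all such $\delta$. At each time, the limiting fields $D^{-1}\delta$ are dense in $L^2$. Thus $z_n(t_n)/a_n$ has a unique weak cluster point, which depends only on $t$. This proves item 2.

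Item 3 follows from $D_t\zeta=D^{-1}(\delta_t+[\hat\eta,\delta])$, because $\hat\eta_n(t_n)$ converges weakly and $A_n$ converges uniformly.

If $a_n\to0$, then $\hat g_n$ and $g_n$ have the same limit. Divide (10) by $a_n$ and pass to the limit, using (14) for $G$. For $\delta$ vanishing near $t=0,T$, we obtain

$$\int_0^T\!\Big(\langle D_t\zeta,J\bar z\rangle-\langle\delta,K\bar x\rangle+\langle[\bar z,\zeta],J\eta\rangle-\langle[\bar x,\zeta],\Phi\rangle+\langle\zeta,\mathrm T_{R_{\bar x}}^T\psi_{\rm glb}\rangle-\zeta(\ell)\cdot\Gamma h\Big)dt=0.$$

By density, this holds for all $\delta\in H^1_0(0,T;L^2)$. Since $\xi_t\in L^\infty_tL^2$, we may take $\delta=D\zeta$ for any smooth $\zeta$ that vanishes at $s=0$ and near $t=0,T$. This is the weak form of the second equation in (2).

Testing (9) with a smooth field $\omega$ and passing to the limit gives the first equation, with boundary term $\omega(\ell)\cdot h$. When $\omega(\ell)=\Gamma\zeta(\ell)$, the terms containing $h$ cancel in the sum. The corresponding pairs $(K^{-1}\omega,\zeta)$ form a core for the adjoint of the principal part. Thus $\bar y$ is a weak solution in the semigroup sense, and such solutions are mild solutions [14]. ∎

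### D. Proof of Theorem 2

Choose $\lambda<\mu<\min(\lambda_0,\lambda_*)$ and $M=1$. We claim that there exist $T,N_0,r_1$ such that, for $N\ge N_0$,

$$\|y(t_0)\|\le a\le r_1,\quad\varepsilon\le r_1a\quad\Longrightarrow\quad\|y(t_0+T)\|\le e^{-\lambda T}a.\tag{19}$$

For fixed $T$ and small $r_1$, (12) and a continuity argument give $\|y\|\le C_Ta<1$ on $[t_0,t_0+T]$.

Suppose that (19) fails for $N_0=n$ and $r_1=1/n$, for every $n$. Shift $t_0$ to zero and apply Lemma 2. The lower-order operators in (2) converge in operator norm, uniformly on $[0,T]$. Hence the limiting equation inherits the $(b_0,\lambda_0)$ bound, and $\|\bar y(t)\|\le b_0e^{-\lambda_0t}$. By (11),

$$\limsup_n\frac{\|y_n(T)\|^2}{a_n^2}\le C(1+T)e^{-2\mu T},$$

where $C$ is independent of $T$. Choosing $T$ so that the right-hand side is below $e^{-2\lambda T}$ gives a contradiction. This proves (19).

If $\|y(t_0)\|\le r_1$ and $\varepsilon\le r_1^2$, induction yields

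$$\|y(t_0+jT)\|\le\max\big(e^{-\lambda jT}\|y(t_0)\|,\ \varepsilon/r_1\big).$$

Estimate (12) covers the intermediate times. Since $\|y-\tilde y\|\le C\varepsilon$, we obtain (7) for small $r$.

For the converse, fix $t_0$ and smooth data $(x_0,z_0)$ with $z_0(0)=0$. Choose $a_N\to0$ with $\alpha_N/a_N\to0$, and initialize the observer by

$$x(t_0)=a_N\Pi_Nx_0,\qquad x_t(t_0)=a_N\Pi_N\big(z_0'+[\xi,z_0]+[x_0,\eta]\big).$$

By (9), $\tilde y(t_0)/a_N\to(x_0,z_0)$ in $L^2$. Divide (7) by $a_N$ and apply Lemma 2. Weak lower semicontinuity shows that the solution of (2) with these data obeys the $(b,\lambda)$ bound. Such data are dense. ∎

### E. Proof of Theorem 3

We may assume $t_0=0$ and $k\le1$.

*Step 1: Small errors.* We use a weighted functional of the type in [9]. Consider (2) at rest without inputs, and put $\mathfrak e=\frac12(x\cdot Kx+z\cdot Jz)$. Classical solutions satisfy $(x\cdot Jz)_t\le\mathfrak e'+C_o\mathfrak e$ for some $C_o>0$. With $w=e^{C_os}-1$, it follows that

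$$\dot{\mathcal E}=-z(\ell)\cdot\Gamma z(\ell),\qquad\frac d{dt}\langle wx,Jz\rangle\le-C_o\mathcal E+C|z(\ell)|^2 .$$

Thus $\mathcal E+\theta\langle wx,Jz\rangle$ is a strict Lyapunov functional for small $\theta>0$.

A motion of size $k$ changes the lower-order operator by $O(k)$ in norm. By Duhamel's formula, (2) is stable with common constants for all sufficiently small motions. Theorem 2 now provides $N_0,r,b$ and $\lambda<\lambda_*$.

*Step 2: Large errors.* Insert (5) into (3) and integrate by parts:

$$
\begin{aligned}
\frac d{dt}\langle s\hat\xi,J\hat\eta\rangle={}&-E+\tfrac\ell2(\hat\eta\cdot J\hat\eta-e\cdot Ke)(\ell)+\ell\hat\xi(\ell)\cdot(F-\phi_{\rm loc}(\ell))\\
&-\langle(s\xi_o)',Ke\rangle+\langle s\hat\xi,\phi_{\rm loc}'+\hat\Psi\rangle\\
\le{}&-E+\tfrac\ell2\hat\eta(\ell)\cdot(J+\Gamma K^{-1}\Gamma)\hat\eta(\ell)+C(1+\sqrt E+|\hat\eta(\ell)|).
\end{aligned}
$$

The inequality follows by completing the square in $e(\ell)$. Let $\mathcal W=E+\langle e,\phi_{\rm loc}\rangle+\kappa\langle s\hat\xi,J\hat\eta\rangle$. By (4) and (6),

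$$|\mathcal W-E|\le(\kappa\ell/c)E+C\sqrt E,\qquad\dot{\mathcal W}\le-\kappa E+C(1+\sqrt E)\le-2\lambda\mathcal W+C.$$

Consequently, for every initial estimate,

$$\|\tilde y(t)\|\le C_1\big(e^{-\lambda t}\|\tilde y(0)\|+1\big).\tag{20}$$

*Step 3: Intermediate errors.* Fix $M>0$. We claim that there is a time $T_1$ such that, for small $k$ and large $N$, the inequalities $r/2\le\|y\|\le M$ cannot persist on an interval of length $T_1$.

Otherwise they persist on intervals of length $n$, with $N_n\ge n$ and $k=1/n$. By (4), the integrals of $|\hat\eta_n(\ell)|^2$ over these intervals are bounded independently of $n$. For any fixed $L>2\ell/c$, we can therefore select subintervals of length $L$ on which the integrals tend to zero.

Shift these subintervals to $[0,L]$ and apply Lemma 2 with $a_n=1$. The limiting pose $\hat g$ has strain $\xi_o+\bar x$ and velocity $\bar z$, and $\hat g(\ell,t)$ is constant. We will show that

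$$\bar y(t)=0\qquad\text{for }\ell/c\le t\le L-\ell/c.\tag{21}$$

Granting (21), estimate (11) with $\mu=\lambda$ gives

$$r^2/4\le CM^2e^{-2\lambda(L-2\ell/c)}.$$

This is false for large $L$, which proves the claim.

*Step 4: The limiting equation.* The true motions and inputs tend to rest and zero, respectively. Hence $\mathcal R(\zeta_n)\to0$ in $L^2(0,L)$ for the test fields of Lemma 2. With $A=\mathrm{Ad}_{\hat g}$ and $P=\int_s^\ell A^{-T}J\bar z$, the limit of (10) is

$$\int_0^L\big(\langle(A\delta)_t,P\rangle-\langle\delta,K\bar x\rangle\big)dt=0.$$

Since $A,P$ are bounded and $A_t\in L^\infty_tL^2$, this extends to $\delta\in H^1_0(0,L;L^2)$. Taking $\delta=A^{-1}\omega$ with $\omega$ smooth and compactly supported, and using the definition of $P$, gives

$$K\bar x=-A^TP_t,\qquad J\bar z=-A^TP'.$$

For $s>\ell$, put $P=0$, $\bar y=0$, and $\xi_o=\xi_o(\ell)$, and extend $\hat g$ as a stationary rod with this strain. Because $P(\ell,t)=0$ and the tip is stationary, the extended $P$ and $\hat g$ are locally in $H^1\cap L^\infty$ as functions of $(s,t)$.

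For such functions, $(uv')_t-(uv_t)'=u_tv'-u'v_t$ in distributions. Apply this to the last display and to the kinematics of $\hat g$. We obtain, also across $s=\ell$,

$$\bar x_t-\bar z'=[\xi_o+\bar x,\bar z],\qquad J\bar z_t-K\bar x'=\mathrm{ad}_{\bar z}^TJ\bar z-\mathrm{ad}_{\xi_o+\bar x}^TK\bar x.\tag{22}$$

*Step 5: Unique continuation.* We use Tartar's interaction estimate [15]. The null condition below and a similar uniqueness argument in the time direction appear in [10]. Here we argue in the direction of $s$.

Write (22) as $\bar y_t+\mathcal A\bar y'=S$, where $S\in L^1$. The matrix $\mathcal A$ is diagonalizable, with real eigenvalues $v$ satisfying $|v|\ge c$. On its $v$-eigenspace, $z=-vx$ and $Kx=v^2Jx$. The quadratic terms of (22) therefore vanish on each eigenspace. Decomposing $\bar y=\sum_v\bar y_v$, we get

$$|S|\le C\sum_v|\bar y_v|+C\sum_{v\ne v'}|\bar y_v||\bar y_{v'}|.\tag{23}$$

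For $0\le s_1\le\ell$, define

$$\Delta(s_1)=\Big\{(s,t):s_1<s<\ell,\ \tfrac{\ell-s}c<t<L-\tfrac{\ell-s}c\Big\},\qquad m(s_1)=\iint_{\Delta(s_1)}|S|.$$

Every characteristic from a point of $\Delta(s_1)$ remains in this set until it reaches $s=\ell$, beyond which $\bar y=0$. Integration along characteristics gives, almost everywhere in $\Delta(s_1)$,

$$|\bar y_v(s,t)|\le f_v(t-s/v),\qquad\|f_v\|_{L^1(\mathbb R)}\le Cm(s_1).\tag{24}$$

The function $m$ is continuous and $m(\ell)=0$. Let $s_0$ be its smallest zero, and suppose $s_0>0$. For $s_1<s_0$, integrate (23) over $\Delta(s_1)\setminus\Delta(s_0)$. When $v\ne v'$, the map $(s,t)\mapsto(t-s/v,t-s/v')$ is invertible, so (24) gives

$$m(s_1)\le C(s_0-s_1)m(s_1)+Cm(s_1)^2 .$$

Dividing by $m(s_1)>0$ and letting $s_1\uparrow s_0$ gives a contradiction. Thus $m(0)=0$, and (24) shows that $\bar y=0$ in $\Delta(0)$. Weak continuity proves (21).

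*Step 6: Conclusion.* Put $Y=\|\tilde y(0)\|$. If $Y\le r$, Step 1 applies.

Otherwise let $t_1=\lambda^{-1}\log\max(1,Y)$. By (20), $\|y\|\le M$ for $t\ge t_1$, with $M$ independent of $Y$. Choose $k$ and $N_0$ so that Step 3 applies to this $M$ and $\|y-\tilde y\|\le r/2$. Then $\|\tilde y(t_2)\|\le r$ at some $t_2\le t_1+T_1$. Since $Y>r$,

$$e^{\lambda t_2}\le e^{\lambda T_1}\max(1,Y)\le CY.$$

For $t\le t_2$, (20) gives $\|\tilde y(t)\|\le CYe^{-\lambda t}$. For $t\ge t_2$, Step 1 gives

$$\|\tilde y(t)\|\le bre^{-\lambda(t-t_2)}+b\varepsilon\le CYe^{-\lambda t}+b\varepsilon.$$

Enlarging $b$ proves (7). ∎
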